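# Sharp Rates of Convergence of Over-relaxed Randomized Kaczmarz Algorithms in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo, Lin and Zhou proved condition number-free rates for the randomized Kaczmarz algorithm (RK) with a constant step-size $\eta\in(0,2)$. Their bounds deteriorate as $\eta\to2$, and we determine how much of this deterioration is real. For noise-free i.i.d. data, $1\le\eta<2$ and $k\ge1/(2-\eta)$ steps, we find the worst-case mean squared residual of the last iterate up to absolute constants. The estimate is sharp jointly in $\eta$, $k$, the dimension, the block size, and a regularity index $s\in[0,1/4]$ of the solution. For $s=0$ and unrestricted dimension, the best constant in an $O(1/k)$ bound is of order $(2-\eta)^{-3/2}$, whereas $(2-\eta)^{-1}$ suffices for the averaged iterate. The lower bound comes from linear systems with at most two unknowns per equation. For $\eta$ near $2$, the same construction gives systems on which the error stays almost constant and then collapses abruptly.

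**Keywords:** randomized Kaczmarz algorithm, Hilbert space, over-relaxation, last iterate, lower bound, cutoff

## 1 Introduction

Consider the recovery of a vector $x^0$ in a real separable Hilbert space $H$ from exact observations $P_1x^0,P_2x^0,\dots$. Here the $P_k$ are independent copies of a random nonzero orthogonal projection $P$. Starting from $x_1=0$, we iterate

$$x_{k+1}=x_k+\eta\,(P_kx^0-P_kx_k),\qquad k\ge1,\tag{1}$$

and write $r_k=x_k-x^0$. When $P=\xi\otimes\xi$ for a random unit vector $\xi$, this is RK with a constant step-size, called RK-CS in [9]. Projections of higher rank give block Kaczmarz algorithms and the randomized method of alternating projections. Throughout the paper,

$$1\le\eta<2,\qquad \delta=2-\eta,\qquad \tau=\delta k,\qquad L=\mathbb E P .$$

We measure the error after $k$ steps by the mean squared residual

$$\mathrm{Res}_k=\mathbb E\langle r_{k+1},Lr_{k+1}\rangle .$$

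For RK this is the weak error $\mathbb E\langle\xi',r_{k+1}\rangle^2$ with an independent copy $\xi'$ of $\xi$. For a system $Ax^0=y$ sampled as in Strohmer and Vershynin [17], it equals $\mathbb E\|Ax_{k+1}-y\|^2/\|A\|_{\mathsf F}^2$. Expanding a square gives

$$\mathbb E\|r_{k+1}\|^2-\mathbb E\|r_{k+2}\|^2=\eta\delta\,\mathrm{Res}_k .\tag{2}$$

By (2) and convexity, the average of the first $k$ iterates has mean squared residual at most $\|x^0\|^2/\tau$.

The last iterate is harder to analyze. For RK with $x^0=L^sv$ and $0<s\le1/4$, Guo, Lin and Zhou [9, Theorem 2.2] prove

$$\mathrm{Res}_k\le C_{\eta,2s+1/2}\,(\eta\tau)^{-2s-1/2}\|v\|^2,\tag{3}$$

where $C_{\eta,a}$ grows like $\delta^{-a}$ as $\eta\to2$. Under regularity assumptions on $\xi$, faster rates are obtained in [4] for the best iterate, and in [18] for the last iterate with small step-sizes.

Without regularity assumptions, Attia et al. [1] obtain the decay $k^{-1+\eta/2}$ for $0<\eta<2$. Dereziński and Dong treat $\eta=1$, first with the rate $k^{-3/4}$ [6] and then with the bound $3\|x^0\|^2/(k+1)$ [5]. Their theorem assumes that the iteration matrices are positive semi-definite, which excludes $\eta>1$. See also [15] for smooth convex losses.

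These results suggest that the last iterate might obey $\mathrm{Res}_k\le C\|x^0\|^2/\tau$ with an absolute constant, as the average does. We show that this is false and identify the missing factor.

Section 2 states the results. Section 3 proves the upper bound, and Section 4 constructs the examples. Appendix A contains two operator estimates.

## 2 Main Results and Discussions

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The symbol $\asymp$ denotes equality up to such constants. We set $1/0=\infty$ and $L^0=I$.

**Definition 2.1.** For $d\in\{2,3,\dots,\infty\}$, $b\in\{1,2,\dots,\infty\}$ and $s\in[0,1/4]$, let $\mathcal E_k(\eta,d,b,s)$ be the supremum of $\mathrm{Res}_k$ over all instances of (1) such that

- $\dim H\le d$,
- $\operatorname{rank}P\le b$ almost surely,
- $x^0=L^sv$ with $\|v\|\le1$.

**The worst-case residual.** Our main result determines this quantity.

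**Theorem 2.2.** *Let $1\le\eta<2$, $\tau\ge1$ and $s\in[0,1/4]$. Put $F=\min\{d,\tau\}$, $D=\min\{d,b\tau\}$, and*

$$\Lambda=\min\Big\{\frac1\delta,\ \log\frac DF+\min\Big\{\frac1s,\ \log(eF)\Big\}\Big\}.$$

*Then*

$$\mathcal E_k(\eta,d,b,s)\asymp\Big(\frac F\tau\Big)^{2s}\min\Big\{1,\frac{\sqrt\Lambda}{\tau}\Big\}.\tag{4}$$

Note that $1\le\Lambda\le\log(eD)$. The following special cases are read off from (4).

**Corollary 2.3.** *Under the assumptions of Theorem 2.2,*

$$\mathcal E_k(\eta,\infty,1,s)\asymp\frac1\tau\sqrt{\min\Big\{\frac1\delta,\ \frac1s,\ \log(e\tau)\Big\}},\tag{5}$$

$$\mathcal E_k(\eta,d,1,0)\asymp\frac1\tau\sqrt{\min\Big\{\frac1\delta,\ \log(ed),\ \log(e\tau)\Big\}},\tag{6}$$

$$\mathcal E_k(\eta,\infty,\infty,s)\asymp\min\Big\{1,\frac1{\delta^{3/2}k}\Big\}.\tag{7}$$

□

Estimate (5) is the sharp form of (3). For fixed $\eta$, its order in $k$ is the one found in [5] for $\eta=1$. Its dependence on $\eta$ changes at $s=0$. Since $\mathcal E_k\le1$ also when $\tau<1$, we obtain

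$$\sup_{k\ge1}\,k\,\mathcal E_k(\eta,\infty,1,s)\asymp\frac1{(2-\eta)\sqrt{2-\eta+s}}.$$

Thus, for RK, any fixed positive regularity restores the order $(2-\eta)^{-1}$, while without regularity the order is $(2-\eta)^{-3/2}$.

By (6), the full loss for RK requires both the dimension and the number of steps to be exponential in $1/\delta$. With unrestricted blocks and dimension it appears after polynomially many steps. Indeed, by (7), the last iterate can have a residual of order one at $k\asymp\delta^{-3/2}$, when the averaged iterate has residual $O(\sqrt\delta)$.

**Cutoff of the strong error.** By (2), a large residual means a steep drop of $\mathbb E\|r_k\|^2$. The next example concentrates almost the whole drop in a short window.

**Example 2.4.** *Let $1\le\eta<2$ and let $N\ge1$ be an integer. For every sufficiently large $k_0$ there is an instance of RK in dimension $2^{N+1}$, with $\|x^0\|=1$, such that for all $u>0$,*

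$$\begin{aligned}
\mathbb E\|r_{k+1}\|^2&\ge1-12N\delta-\frac3{u\sqrt N} &&\text{if }k\le(1-u)k_0,\\
\mathbb E\|r_{k+1}\|^2&\le\frac4{u\sqrt N} &&\text{if }k\ge(1+u)k_0 .
\end{aligned}$$

One may take $N$ to be a small multiple of $\min\{1/\delta,\log d\}$ when this number is large. Part (i) below shows that the resulting relative window $N^{-1/2}$ has the smallest possible order. Part (ii) is an asymptotic analogue for RK of the theorem of Greenbaum, Pták and Strakoš [8] on GMRES.

**Corollary 2.5.** *(i) For every instance of (1) with $\dim H\le d$, and all $1\le k\le k'$,*

$$\mathbb E\|r_{k+1}\|^2-\mathbb E\|r_{k'+1}\|^2\le C\sqrt{\min\{1/\delta,\log(ed)\}}\ \frac{k'-k}{k}\,\|x^0\|^2 .$$

*(ii) Let $\varphi:(0,\infty)\to[0,1]$ be non-increasing, and let $\eta_j\in[1,2)$ tend to $2$. There are finite-dimensional instances of RK with step-sizes $\eta_j$ and $\|x^0\|=1$, and numbers $k_j\to\infty$, for which $\mathbb E\|r_{\lfloor tk_j\rfloor+1}\|^2\to\varphi(t)$ at every continuity point $t$ of $\varphi$.*

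**Remark 2.6.** The factor $C_{\eta,a}$ also appears in the bound of [9] for a fixed measurement vector. There it can be removed entirely. If $x^0=L^{s_1}v$ and $x'=L^{s_2}v'$ with $s_1,s_2\in[0,1/4]$ and $\|v\|,\|v'\|\le1$, then

$$\mathbb E\langle x',r_{k+1}\rangle^2\le12\,\tau^{-2s_1-2s_2}.$$

We verify this after Lemma 3.3.

**Ideas of the proofs and related work.** We use the second-moment operator $Q$ of [9]. As in [5], the residual is controlled by differences of powers of $Q$. The exponent $3/2$ arises because $e^{-z(I-Q)}$ is a contraction for the operator norm on a sector of angle about $\sqrt\delta$. On the Schatten class of order $p$, an angle of about $p^{-1/2}$ is available whatever $\delta$ is. This produces the other terms in $\Lambda$.

The latter angle is due to Liskevich and Perelmuter [13] for Markov semigroups on $L^p$, and Kriegler [11] gives noncommutative versions. We include a proof of the case we need. We return to discrete time by analytic depoissonization [10]. For related operator methods for deterministic projections, see [2].

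For the lower bound, we make the second moments of the error follow a killed random walk on a graph. The link between iterations of type (1) and averaging along edges is used in [4]. Our graph has geometrically growing layers, so the walk is biased and reaches the last layer at an almost deterministic time. This is a familiar source of cutoff for Markov chains [12, 14]. The constraints $N\lesssim1/\delta$ and $N\lesssim\log d$ parallel known limits on the precision of Markovian clocks in terms of activity [7] and entropy production [3].

**Notations.** Operators act on the complexification of $H$. We write $\mathcal J_p$ for the Schatten class with norm $\|\cdot\|_p$, and $\mathcal J_\infty$ for the bounded operators. The norm of a linear map on $\mathcal J_p$ is $\|\cdot\|_{p\to p}$.

We use Hölder's inequality and complex interpolation for these spaces [16, Chapter 2]. Precisely, let $1/p=(1-\theta)/p_0+\theta/p_1$ with $0\le\theta\le1$. Suppose $f$ is bounded and continuous on $0\le\operatorname{Re}z\le1$, is analytic inside, and satisfies $\|f(j+iy)\|_{p_j}\le M_j$ for $j=0,1$ and $y\in\mathbb R$. Then $\|f(\theta)\|_p\le M_0^{1-\theta}M_1^\theta$. Likewise, a linear map of norm at most $M_j$ on $\mathcal J_{p_j}$ has norm at most $M_0^{1-\theta}M_1^\theta$ on $\mathcal J_p$.

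## 3 Upper Bounds on the Residual

Let $B=I-\eta P$, so that

$$-(1-\delta)I\preceq B\preceq I.\tag{8}$$

Define $Q(X)=\mathbb E[BXB]$. This map preserves positivity, is a contraction on every $\mathcal J_p$, and is symmetric for the trace pairing. On $\mathcal J_2$, the map $X\mapsto BXB$ is unitarily equivalent to $B\otimes B$. Hence $Q$ is self-adjoint there, with spectrum in $[-(1-\delta),1]$, as in [9, Lemma 3.1]. Moreover,

$$\mathbb E[r_{k+1}\otimes r_{k+1}]=Q^k(x^0\otimes x^0),\qquad I-Q(I)=\eta\delta L.\tag{9}$$

The following lemma is proved in Appendix A.

**Lemma 3.1.** *For $2\le p\le\infty$ and $z\in\mathbb C$,*

*(a) $\|e^{zQ}\|_{p\to p}\le\exp\max\{\operatorname{Re}z,(1-\delta/4)|z|\}$;*

*(b) $\|e^{zQ}\|_{p\to p}\le\exp|\operatorname{Re}z|$ whenever $|\operatorname{Re}z|\ge(1-1/p)|z|$;*

*(c) $\|e^{zQ}\|_{p\to p}\le\exp\big(\frac2p|\operatorname{Re}z|+(1-\frac2p)|z|\big)$.*

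**Proposition 3.2.** *Let $2\le p\le\infty$ and $\Gamma=\min\{p,1/\delta\}$. If $\delta k\ge\sqrt\Gamma$, then*

$$\|Q^k(I-Q^2)\|_{p\to p}\le C\sqrt\Gamma/k .$$

*Proof.* All norms in this proof are $\|\cdot\|_{p\to p}$. Define $\theta\in(0,\pi/2)$ by $\cos\theta=1-1/(4\Gamma)$, so that $\theta\asymp\Gamma^{-1/2}$.

The two maps $e^{-z(I\mp Q)}$ are contractions for $|\arg z|\le\theta$. This follows from Lemma 3.1(b) if $\Gamma=p$, and from Lemma 3.1(a) if $\Gamma=1/\delta$. Cauchy's estimate for their derivatives gives

$$\|(I\mp Q)e^{\pm zQ}\|\le\frac{e^{\operatorname{Re}z}}{|z|\sin(\theta/2)},\qquad|\arg z|\le\theta/2 .$$

Since $\|I\pm Q\|\le2$, for $z=ke^{i\phi}$ with $|\cos\phi|\ge\cos(\theta/2)$ we get

$$\|(I-Q^2)e^{zQ}\|\le C\sqrt\Gamma\,k^{-1}e^{k|\cos\phi|}.\tag{10}$$

On the rest of the circle $|z|=k$, we have $1-|\cos\phi|\ge c/\Gamma\ge c\delta$. There, Lemma 3.1(a) and (c) give $\|e^{zQ}\|\le e^{k-cg}$ with $g=\max\{\delta k,k/(p\Gamma)\}$. For either value of $\Gamma$ one has $g\ge k/\Gamma^2$, and $g\ge\sqrt\Gamma$ by assumption. Thus $g^5\ge k$, and

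$$\|(I-Q^2)e^{zQ}\|\le2e^{k-ck^{1/5}}.\tag{11}$$

Now extract the $k$-th Taylor coefficient:

$$Q^k(I-Q^2)=\frac{k!}{2\pi k^k}\int_{-\pi}^{\pi}(I-Q^2)\exp(ke^{i\phi}Q)\,e^{-ik\phi}\,d\phi .$$

We have $k!\le e\sqrt k\,(k/e)^k$ and $\int_{-\pi}^{\pi}e^{-k(1-|\cos\phi|)}d\phi\le C/\sqrt k$. By (10) and (11), the norm is at most $C\sqrt\Gamma/k+C\sqrt k\,e^{-ck^{1/5}}\le C\sqrt\Gamma/k$. □

Next we use the regularity of $x^0$.

**Lemma 3.3.** *If $x=L^\sigma v$ with $0\le\sigma\le1/4$ and $\|v\|\le1$, then for $k\ge1$,*

$$\|Q^k(x\otimes x)\|_{1/(1-2\sigma)}\le2(\delta k)^{-2\sigma}.$$

*Proof.* The case $\sigma=0$ is clear. We start from the inequality [9, (30)], which holds for projections of any rank. For $X\in\mathcal J_2$,

$$\begin{aligned}
\langle X,(I-Q)X\rangle_{\mathsf{HS}}&=\mathbb E\big[\eta\|PX\|_2^2+\eta\|XP\|_2^2-\eta^2\|PXP\|_2^2\big]\\
&\ge\frac{\eta\delta}2\big(\|L^{1/2}X\|_2^2+\|XL^{1/2}\|_2^2\big)\ge\delta\|L^{1/4}XL^{1/4}\|_2^2 .
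\end{aligned}$$

The last step uses $\|L^{1/4}XL^{1/4}\|_2^2=\langle L^{1/2}X,XL^{1/2}\rangle_{\mathsf{HS}}$.

Split $X=X_++X_-$ along the nonnegative and negative spectrum of $Q$. Since $y^{2k}(1-y)\le1/k$ on $[0,1]$, the inequality above gives

$$\|L^{1/4}Q^k(X_+)L^{1/4}\|_2\le(\delta k)^{-1/2}\|X\|_2 .$$

Also $\|Q^k(X_-)\|_2\le e^{-\delta k}\|X\|_2\le(\delta k)^{-1/2}\|X\|_2$, and $\|L\|_\infty\le1$. Adding these bounds and passing to the adjoint map, we find

$$\|Q^k(L^{1/4}XL^{1/4})\|_2\le2(\delta k)^{-1/2}\|X\|_2 .$$

Consider $f(z)=Q^k\big(L^{z/4}(v\otimes v)L^{z/4}\big)$, with complex powers taken to be zero on $\ker L$. We have $\|f(iy)\|_1\le1$ and $\|f(1+iy)\|_2\le2(\delta k)^{-1/2}$. Interpolation at $z=4\sigma$ finishes the proof. □

For $k\ge2$, put $k_1=\lceil k/2\rceil$ and $k_2=\lfloor k/2\rfloor\ge k/3$. Then

$$\mathbb E\langle x',r_{k+1}\rangle^2\le\|Q^{k_1}(x'\otimes x')\|_2\,\|Q^{k_2}(x^0\otimes x^0)\|_2 .$$

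The norm in Lemma 3.3 dominates $\|\cdot\|_2$, so Remark 2.6 follows. Its case $k=1$ is trivial.

*Proof of the upper bound in Theorem 2.2.* Suppose first that $\tau<3\sqrt\Lambda$. Then $\log(ed)\ge\Lambda>\tau^2/9$, so $F\ge c\tau$. The right-hand side of (4) is therefore at least $c$, and the bound $\mathrm{Res}_k\le1$ suffices.

Now let $\tau\ge3\sqrt\Lambda$, and choose

$$p=\log\frac DF+\min\Big\{\frac1{2s},\ 2\log(eF)\Big\}\in[2,\infty].$$

Then $\Gamma=\min\{p,1/\delta\}\le2\Lambda$ and $\delta k_1\ge\sqrt\Gamma$. If $D=\infty$, then $p=\infty$, and we read $D^{1/p}$ as $1$.

Let

$$G=\big(I+k(I-Q^2)\big)^{-1}=\frac1{k+1}\sum_{j\ge0}\Big(\frac k{k+1}\Big)^jQ^{2j},\qquad Y=G(I+Q)(L).$$

By (9), $\eta\tau Y=I-G(I)$, so $0\preceq Y\preceq I/\tau$. Since $\operatorname{Tr}L\le b$, we also have $\operatorname{Tr}Y\le\min\{2b,d/\tau\}\le2D/\tau$. Hence $\|Y\|_p\le2D^{1/p}/\tau$. Furthermore,

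$$0\preceq Q^{k_1}(L)\preceq Q^{k_1}(I+Q)(L)=Q^{k_1}(Y)+kQ^{k_1}(I-Q^2)(Y).$$

Proposition 3.2 and the inequality $D^{1/p}\le eF^{1/p}$ now give

$$\|Q^{k_1}(L)\|_p\le C\sqrt\Lambda\,F^{1/p}/\tau .$$

Put $\sigma=\min\{s,1/(2p)\}$. Then $x^0=L^\sigma\tilde v$ with $\|\tilde v\|\le1$, and $1/(2\sigma)\ge p$. By (9), Hölder's inequality and Lemma 3.3,

$$\mathrm{Res}_k=\operatorname{Tr}\big[Q^{k_1}(L)\,Q^{k_2}(x^0\otimes x^0)\big]\le C\frac{\sqrt\Lambda}\tau\,F^{1/p}\tau^{-2\sigma}.$$

It remains to check that $F^{1/p}\tau^{-2\sigma}\le e(F/\tau)^{2s}$. Note that $F<\tau$ implies $D=F$.

**Case 1:** $2\log(eF)\le1/(2s)$. Here $F^{1/p}\le e$, which suffices when $F=\tau$. When $F<\tau$, we have $p\le1/(2s)$, so $\sigma=s$ and the claim follows.

**Case 2:** $2\log(eF)>1/(2s)$. Here $2\sigma=1/p$, so the left-hand side is $(F/\tau)^{1/p}$. It equals $1$ when $F=\tau$. When $F<\tau$, we have $1/p=2s$. □

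Lemma 3.1 and Proposition 3.2 use only (8). The upper bound in (7) therefore holds for any random $P$ with $0\preceq P\preceq I$, which covers noise-free least squares stochastic gradient descent with features in the unit ball. Indeed, in that setting $\eta\delta L\preceq(I-Q^2)(I)$, and one applies Proposition 3.2 with $p=\infty$.

## 4 Lower Bounds and the Cutoff Example

We first attach an instance of (1) to a weighted graph. Let $V$ be a finite set. Give each edge $\{i,j\}$ a weight $w_{ij}=w_{ji}\ge0$, allowing loops $i=j$. Put

$$\lambda_i=w_{ii}+\frac12\sum_{j\ne i}w_{ij}.$$

Call the weights *admissible* if

$$\sum_jw_{ij}\le\frac14\ \text{ for every }i,\qquad\sum_{\{i,j\}}w_{ij}\le\frac b4 .\tag{12}$$

For admissible weights, let $(Z_t)_{t\ge0}$ be the Markov chain on $V$ whose symmetric transition matrix $K$ has $K(i,j)=\eta^2w_{ij}/4$ for $i\ne j$. Then $K(i,i)\ge3/4$. Whenever $Z_{t+1}=Z_t=i$, mark the time $t+1$ independently with probability $\eta\delta\lambda_i/K(i,i)$, which is at most $1/3$. Let the *lifetime* $\zeta$ be the first marked time. Since $1-y\ge e^{-3y/2}$ on $[0,1/3]$,

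$$\mathbb P(\zeta>k\mid Z)\ge\exp\Big(-4\delta\sum_{t<k}\lambda_{Z_t}\Big).\tag{13}$$

**Lemma 4.1.** *For admissible weights there is a random nonzero projection $P$ on $\mathbb R^V\oplus\mathbb R$, of rank at most $b$, with $Le_i=\lambda_ie_i$ for $i\in V$ and with the following property. If $x^0\in\mathbb R^V$ is a unit vector and $\mathbb P(Z_0=i)=\langle e_i,x^0\rangle^2$, then $r_{k+1}\in\mathbb R^V$ and*

$$\mathbb E\langle e_i,r_{k+1}\rangle^2=\mathbb P(Z_k=i,\ \zeta>k).$$

*Proof.* Assign to the edges, one after another, Borel subsets of $[0,1]$ with measures equal to their weights. At each stage, avoid two kinds of points: those assigned to an edge sharing a vertex with the current one, and those already covered $b$ times. By (12), these have measure at most $1/2$ and $1/4$ respectively, so there is always room.

A uniform point of $[0,1]$ then selects at most $b$ disjoint edges, and it selects $\{i,j\}$ with probability $w_{ij}$. To a selected edge with $i\ne j$, attach the vector $(e_i\pm e_j)/\sqrt2$ with an independent fair sign. To a selected loop, attach $e_i$. Let $P$ project onto the span of these vectors, or onto the extra coordinate if no edge is selected. Averaging over the signs gives $Le_i=\lambda_ie_i$.

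Write $m_i$ for the second moment of the $i$-th coordinate of the error. Given that the edge $\{i,j\}$ is selected, one step replaces $m_i$ by $(\delta^2m_i+\eta^2m_j)/4$. Given that the loop at $i$ is selected, it replaces $m_i$ by $(1-\eta\delta)m_i$. Since $1-\delta^2/4=\eta^2/4+\eta\delta/2$, the total effect is

$$m_i\longmapsto\sum_jK(j,i)m_j-\eta\delta\lambda_im_i .$$

The probabilities $\mathbb P(Z_k=i,\zeta>k)$ satisfy the same recursion and initial condition. □

**The layered graph.** Fix integers $n,N\ge1$ and numbers $q,\ell>0$ and $\alpha\ge0$. Let $V$ be the disjoint union of layers $V_0,\dots,V_N$ with $|V_j|=n2^j$, and fix $a\in V_0$. The edges are as follows.

- Every vertex of $V_j$ is joined to every vertex of $V_{j+1}$, with weight $4q/(\eta^2|V_{j+1}|)$.
- The vertex $a$ is joined to every other vertex of $V_0$, with weight $\alpha$.
- Every vertex of $V_N$ has a loop of weight $\ell$.

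Edges between layers contribute at most $6q$ to $\sum_jw_{ij}$, and hence at most $3q$ to $\lambda_i$. The weights are admissible if

$$6q+n\alpha+\ell\le\frac14,\qquad n2^N(4q+\alpha+\ell)\le\frac b4 .\tag{14}$$

The layer containing $Z_t$ is itself a Markov chain on $\{0,\dots,N\}$. Where these moves are possible, it moves up with probability $q$ and down with probability $q/2$. Start from $Z_0=a$, and let $T$ be the hitting time of $V_N$.

**Lemma 4.2.** *Assume (14). The mean passage time from any layer to the next is at most $2/q$, and*

$$\mathbb E\Big(T-\frac{2N}q\Big)^2\le\frac{25N}{q^2},\qquad\mathbb P(Z_k\in V_N)\ge\frac12\,\mathbb P(T\le k).$$

*Proof.* Write $T=\sum_{j<N}T_j$, where the passage times $T_j$ from layer $j$ to layer $j+1$ are independent. First-step analysis gives $\mathbb ET_0=1/q$ and $\mathbb ET_j=1/q+\frac12\mathbb ET_{j-1}$. Hence $\mathbb ET_j=(2-2^{-j})/q$, and $|\mathbb ET-2N/q|\le2/q$.

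Each $T_j$ is stochastically dominated by the passage time $T_*$ from $0$ to $1$ of the corresponding walk on $\mathbb Z$. That walk has drift $q/2$ and step variance at most $3q/2$. Wald's identities give $\mathbb ET_*=2/q$ and $\operatorname{Var}T_*\le12/q^2$. Thus $\operatorname{Var}T\le N\,\mathbb ET_*^2\le16N/q^2$, which proves the first inequality.

The layer chain is reversible with stationary law $\pi(j)\propto2^j$. Its eigenvalues are nonnegative, because its holding probabilities exceed $1/2$. By the spectral expansion, the chain started at $N$ is at $N$ at any given time with probability at least $\pi(N)\ge1/2$. The strong Markov property at $T$ gives the second inequality. □

**Proposition 4.3.** *Suppose that the integers $n\ge2$ and $N\ge1$ satisfy*

$$N\le1/\delta,\qquad n+\sqrt N\le\tau/100,\qquad n4^N\le D/100 .\tag{15}$$

*Then $\mathcal E_k(\eta,d,b,s)\ge c\,(n/\tau)^{2s}\sqrt N/\tau$.*

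*Proof.* Take

$$q=\frac{2N+10\sqrt N}{k}\le\frac{12}\tau,\qquad\alpha=\frac1\tau,\qquad\ell=\frac{\sqrt N}\tau .$$

The left-hand sides in (14) are at most $25(n+\sqrt N)/\tau$ and $25n4^N/\tau$, so (15) makes the weights admissible. The dimension is at most $n2^{N+1}\le d$.

Since $k=2N/q+10\sqrt N/q$, Lemma 4.2 and Chebyshev's inequality give $\mathbb P(T\le k)\ge3/4$. The same lemma then yields

$$\mathbb P(Z_k\in V_N)\ge\frac38,\qquad\sum_{t<k}\mathbb P(Z_t\in V_N)\le\mathbb E(k-T)_+\le\frac{15\sqrt N}q\le\frac{8k}{\sqrt N}.\tag{16}$$

We next bound the time spent at $a$. Put $\kappa=1-K(a,a)\ge(n-1)\alpha/4$. By the symmetries of the graph, $\mathbb P(Z_t=j)\le1/(n-1)$ for $j\ne a$. Since $K$ is symmetric,

$$\mathbb P(Z_{t+1}=a)\le(1-\kappa)\mathbb P(Z_t=a)+\frac\kappa{n-1}.$$

Therefore $\mathbb P(Z_t=a)\le(1-\kappa)^t+1/(n-1)$. Adding the contributions of the three kinds of edges, we obtain

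$$\mathbb E\sum_{t<k}\lambda_{Z_t}\le3qk+\Big[\frac{\alpha k}2+\frac{(n-1)\alpha}2\Big(\frac1\kappa+\frac k{n-1}\Big)\Big]+\frac{8\ell k}{\sqrt N}\le\frac{45}\delta+2\le\frac{47}\delta .$$

Apply Jensen's inequality to (13), conditionally on $\{Z_k\in V_N\}$. Together with (16), this gives $\mathbb P(Z_k\in V_N,\ \zeta>k)\ge c$.

By Lemma 4.1, the solution $e_a$ has $\mathrm{Res}_k\ge c\ell$. For $x^0=L^se_a=\lambda_a^se_a$, the residual is multiplied by $\lambda_a^{2s}$. Finally, $\lambda_a\ge(n-1)\alpha/2\ge n/(4\tau)$. □

*Proof of the lower bound in Theorem 2.2.* Suppose first that $F<10^6$. Then $\tau$ or $d$ is bounded, and the right-hand side of (4) is at most $C\tau^{-1-2s}$. In $\mathbb R^2$, let $\xi=e_1$ with probability $\lambda=1/(4\tau)$, and $\xi=e_2$ otherwise. For $x^0=\lambda^se_1$,

$$\mathrm{Res}_k=\lambda^{1+2s}(1-\eta\delta\lambda)^k\ge\tfrac12\lambda^{1+2s},$$

as required.

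Now let $F\ge10^6$, and choose

$$N=\max\Big\{1,\Big\lfloor\frac{\min\{\Lambda,\tau^2\}}{200^2}\Big\rfloor\Big\},\qquad n=\Big\lfloor\min\Big\{\frac\tau{200},\ \frac{4^{-N}D}{100}\Big\}\Big\rfloor .$$

From $\Lambda\le\log(eD)$ we get $4^N\le5\sqrt D$, so $n\ge2$. Also $N\le\Lambda\le1/\delta$ and $\sqrt N\le\tau/200$. Thus (15) holds, and $\sqrt N/\tau\ge c\min\{1,\sqrt\Lambda/\tau\}$.

If $s>0$, then $4^N\le4e^\Lambda\le4e^{1/s}D/F$, so $n\ge e^{-1/s}F/800$. Hence $n^{2s}\ge cF^{2s}$, which is also true for $s=0$. Proposition 4.3 completes the proof. □

*Proof of the assertions in Example 2.4.* Take $b=n=1$, $\alpha=0$, $q=2N/k_0$, $\ell=q/\delta$ and $x^0=e_a$. Condition (14) holds for large $k_0$. The dimension is $2^{N+1}$, and $\mathbb E\|r_{k+1}\|^2=\mathbb P(\zeta>k)$ by Lemma 4.1.

A step from a vertex outside $V_N$ is marked with probability at most $6\delta q$. Hence $\mathbb P(\zeta\le T)\le6\delta q\,\mathbb ET\le12N\delta$. Lemma 4.2 gives $\mathbb E|T-k_0|\le5k_0/(2\sqrt N)$. The first assertion now follows from Markov's inequality and

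$$\mathbb P(\zeta\le k)\le\mathbb P(\zeta\le T)+\mathbb P(T\le k).$$

A step from $V_N$ is marked with probability at least $q$, and it leaves $V_N$ with probability $q/2$. These two events are disjoint. The mean lifetime $h$ of the chain started in $V_N$ is finite, and by Lemma 4.2 it satisfies

$$h\le\frac2{3q}+\frac13\Big(\frac2q+h\Big).$$

Thus $h\le2/q=k_0/N$, and $\mathbb E(\zeta-k_0)_+\le\mathbb E|T-k_0|+h\le4k_0/\sqrt N$. Markov's inequality gives the second assertion. □

*Proof of Corollary 2.5.* (i) For every $j\ge1$,

$$\delta\,\mathrm{Res}_j\le Cj^{-1}\sqrt{\min\{1/\delta,\log(ed)\}}\,\|x^0\|^2 .$$

This is Theorem 2.2 with $s=0$ when $\delta j\ge1$, and it follows from $\mathrm{Res}_j\le\|x^0\|^2$ otherwise. Sum (2) over $k\le j<k'$.

(ii) First let $\varphi(t)=\sum_l\pi_l\mathbf 1\{t<t_l\}$ be a finite sum, with $t_l\in(0,\infty)$, $\pi_l\ge0$ and $\sum_l\pi_l=1$. Take the disjoint union of the graphs of Example 2.4 with $N=\lfloor(2-\eta_j)^{-1/2}\rfloor$ and $k_0=t_lk_j$. The union is admissible when $k_j$ is large enough.

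Let $x^0=\sum_l\sqrt{\pi_l}\,e_{a_l}$, where $a_l$ is the starting vertex of the $l$-th graph. Since $N\to\infty$ and $N\delta\to0$, the law of $\zeta/k_j$ converges to the law with mass $\pi_l$ at $t_l$. This is the assertion for such $\varphi$.

A general $\varphi$ agrees, at its continuity points, with the tail function of a probability measure on $[0,\infty]$. The finitely supported laws above are dense for the weak topology, which is metrizable. A diagonal argument finishes the proof. □

## Appendix

### A Some Technical Proofs

Let $p=2m$ be an even integer. Put $J(X)=X(X^*X)^{m-1}$, and let $\Sigma$ be the closed convex cone $\{w\in\mathbb C:|\arg w|\le\arcsin(1-1/m)\}$, including $0$.

**Lemma A.1.** *For $X,Y\in\mathcal J_p$, we have $\operatorname{Tr}[(J(X)-J(Y))^*(X-Y)]\in\Sigma$.*

*Proof.* By approximation we may assume that $X$ and $Y$ are finite matrices. Put $W=X-Y$, and integrate the real derivative $J'$ along the segment from $Y$ to $X$. It then suffices to show that $\operatorname{Tr}[(J'(S)W)^*W]\in\Sigma$ for all $S$ and $W$.

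We have $J(U_1SU_2)=U_1J(S)U_2$ for unitary $U_1,U_2$. So we may take $S=\operatorname{diag}(\sigma_i)$ with $\sigma_i\ge0$. Differentiating the $2m-1$ factors of $J$ gives

$$(J'(S)W)_{ij}=E_{ij}W_{ij}+O_{ij}\overline{W_{ji}} .$$

Here $E_{ij}$ and $O_{ij}$ are the sums of $\gamma_l=\sigma_i^l\sigma_j^{2m-2-l}$ over the even and the odd $l\in\{0,\dots,2m-2\}$, respectively. Both are symmetric in $i$ and $j$.

The sequence $(\gamma_l)$ is convex. With $\bar\gamma=(\gamma_0+\gamma_{2m-2})/2$, this gives $O_{ij}\le E_{ij}-\bar\gamma$ and $E_{ij}\le m\bar\gamma$. Hence $O_{ij}\le(1-1/m)E_{ij}$. In

$$\operatorname{Tr}[(J'(S)W)^*W]=\sum_{i,j}E_{ij}|W_{ij}|^2+\sum_{i,j}O_{ij}W_{ij}W_{ji},$$

the modulus of the second sum is therefore at most $1-1/m$ times the first. Such a number lies in $\Sigma$. □

*Proof of Lemma 3.1.* (a) On $\mathcal J_2$ the bound follows from the spectral theorem. By interpolation, it suffices to treat $p=\infty$.

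Let $|\omega|=1$ and $\nu=1-\operatorname{Re}\omega$. Choose $\beta\in[0,1]$ with $\beta\nu=\min\{\nu,\delta/4\}$. Put $S=B-\beta I$ and $A=\beta B-\frac12\beta^2I$, so that $BXB=SXS+AX+XA$. For $\|X\|_\infty\le1$ and $t\downarrow0$, uniformly in $B$ and $X$,

$$X+t\omega BXB=(I+t\omega A)X(I+t\omega A)+t\omega SXS+O(t^2).$$

The Cauchy–Schwarz inequality gives

$$\Big\|\sum_iM_iXN_i\Big\|_\infty\le\Big\|\sum_iM_iM_i^*\Big\|_\infty^{1/2}\Big\|\sum_iN_i^*N_i\Big\|_\infty^{1/2}.$$

Applied to the two terms above, it yields

$$\|X+t\omega BXB\|_\infty\le\|I+t\,g(B)\|_\infty+O(t^2),$$

where $g(y)=(y-\beta)^2+(2\beta y-\beta^2)\operatorname{Re}\omega=y^2-(2\beta y-\beta^2)\nu$. The function $g$ is convex, and

$$g(1)\le1-\beta\nu,\qquad g(-(1-\delta))\le1-\delta+3\beta\nu\le1-\beta\nu .$$

Using (8) and taking expectations, we get $\|I+t\omega Q\|_{\infty\to\infty}\le1+t(1-\beta\nu)+O(t^2)$. Since $e^{r\omega Q}=\lim_n(I+r\omega Q/n)^n$, it follows that $\|e^{r\omega Q}\|_{\infty\to\infty}\le e^{r(1-\beta\nu)}$ for $r\ge0$. This is (a), because $1-\beta\nu=\max\{\operatorname{Re}\omega,1-\delta/4\}$.

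(b) The case $p=\infty$ is trivial. Let $p=2m$. The operator

$$R=\begin{pmatrix}B&(I-B^2)^{1/2}\\(I-B^2)^{1/2}&-B\end{pmatrix}$$

is a self-adjoint unitary on $H\oplus H$. Apply Lemma A.1 to $\tilde X=X\oplus0$ and $\pm R\tilde XR$. The trace in that lemma equals $2\operatorname{Tr}[J(X)^*(X\mp BXB)]$. Taking expectations, we obtain $\operatorname{Tr}[J(X)^*(I\mp Q)X]\in\Sigma$.

Suppose $|\omega|=1$ and $\operatorname{Re}\omega\ge1-1/m$. Then $\operatorname{Re}(\omega w)\ge0$ for all $w\in\Sigma$. Hence $X_t=e^{-t\omega(I\mp Q)}X$ satisfies

$$\frac d{dt}\|X_t\|_p^p=-p\operatorname{Re}\big(\omega\operatorname{Tr}[J(X_t)^*(I\mp Q)X_t]\big)\le0 .$$

So for even $p$, we have $\|e^{zQ}\|_{p\to p}\le e^{|\operatorname{Re}z|}$ whenever $|\operatorname{Re}z|\ge(1-2/p)|z|$. For other finite $p$, interpolate between $2$ and an even integer in $[p,2p]$.

(c) Interpolate between $\|e^{zQ}\|_{2\to2}\le e^{|\operatorname{Re}z|}$ and $\|e^{zQ}\|_{\infty\to\infty}\le e^{|z|}$. □
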